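\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RNSP}{\ell_2\text{-}\mathrm{RNSP}}
\newcommand{\topic}[1]{\medskip\noindent\textsc{#1.}}
\newcommand{\btopic}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

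\title{Smoothed analysis of the null space property for arbitrary seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which fixed matrices $M\in\R^{m\times n}$ acquire the robust null space property when a matrix $R$ of independent noise is added to them. To each seed $M$ we attach an \emph{effective number of rows}, defined through the distance from a random sign vector to a dilate of the absolute convex hull of the columns of $M$. For the heavy-tailed noise considered by Aigner-Horev, Hefetz, and Trushkin, we prove that $M+R$ has the property of order $s$ once this number is as large as their theorem requires $m$ to be when $M=0$. Consequently, their quadratic dependence on a localised Frobenius norm of $M$ improves to the linear dependence $m\gtrsim\|M\|_{\frob,s}\sqrt{\log(en/m)}$, which we show to be optimal. Moreover, a summand of rank $r$ and of any magnitude costs only $r$ additional rows. For sub-gaussian noise we prove a converse that holds for every seed. For Gaussian noise and $m\le n^{1-\eps}$, our bounds determine, for every seed and up to a constant factor, the largest order of the property that $M+R$ has.
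\end{abstract}

\maketitle

\section{Introduction}

\topic{Synopsis} The robust null space property of a matrix $A\in\R^{m\times n}$ guarantees that $\ell_1$-minimisation recovers every sparse vector $x$ from $Ax$, and does so stably. Aigner-Horev, Hetz, and Trushkin~\cite{AHT} showed that $A=M+R$ is likely to have this property when $R$ is random, possibly heavy-tailed, and the fixed \emph{seed} $M$ is small in one of two norms. We ask what is actually required of the seed. For noise of unit variance, the answers given in Section~\ref{sec:results} are as follows.

\begin{enumerate}
\item[\bf 1.] Within the two norms used in~\cite{AHT}, the number of rows needed to overcome the seed has order $\|M\|_{\frob,s}\sqrt{\log(en/m)}$ and $\|M\|_\infty^2\,s\log(en/m)$, respectively. Neither can be improved; see Corollary~\ref{cor:explicit} and Proposition~\ref{prop:sharp}.
\item[\bf 2.] No norm of $M$ needs to be bounded. It is enough that combinations of the columns of $M$, with coefficients of $\ell_1$-norm $O(\sqrt s)$, fit a random sign vector poorly; see Theorem~\ref{thm:main}.
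\item[\bf 3.] For sub-gaussian noise there is essentially one other way for $M+R$ to have the property robustly, which is that $M$ had it already; see Theorem~\ref{thm:converse}.
\end{enumerate}

\topic{Smoothed Analysis} Following Spielman and Teng~\cite{ST}, one lets an adversary choose an input and then examines a random perturbation of it. How much the outcome depends on the adversary's choice is a basic question in this setting. For the least singular value of a square matrix, Tao and Vu~\cite{TV} found that the seed does matter under discrete noise. Jain, Sah, and Sawhney~\cite{JSS} showed that it suffices to control a constant fraction of its singular values.

\topic{Compressed Sensing and NSPs} Let $s\in[n]$, $\rho\in(0,1)$, and $\tau>0$. A matrix $A\in\R^{m\times n}$ has the \emph{robust null space property} $\RNSP(s,\rho,\tau)$ if
\begin{equation}\label{eq:rnsp}
\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{\bar S}\|_1+\tau\|Av\|_2
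\end{equation}
for all $v\in\R^n$ and all $S\subseteq[n]$ with $|S|\le s$. Here $\bar S$ is the complement of $S$, and $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. This implies $\mathrm{NSP}(s)$, the requirement that $\|v_S\|_1<\|v_{\bar S}\|_1$ for all such $S$ and all non-zero $v\in\ker A$. The latter is equivalent to the exact recovery of all $s$-sparse vectors by $\ell_1$-minimisation, and it forces $m=\Omega(s\log(n/s))$ for $s\ge 2$; see~\cite{FR}. Deciding $\mathrm{NSP}(s)$ is NP-hard~\cite{TP}.

\topic{NSPs of random matrices} For centred random matrices, $O(s\log(en/s))$ rows suffice under weak assumptions on the tails. Using the small-ball method of Mendelson~\cite{Men}, Lecu\'e and Mendelson~\cite{LM} and Dirksen, Lecu\'e, and Rauhut~\cite{DLR} showed that only about $\log n$ moments of the entries need to be controlled. Abdalla and K\"ummerle~\cite{AK} reduced this to $\log(en/s)$ moments.

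\topic{Smoothed analysis in Compressed Sensing} Shadmi, Jung, and Caire~\cite{SJC} treated sub-gaussian perturbations of a seed all of whose entries are equal. Liu et al.~\cite{Liu} proved restricted eigenvalue bounds for Gaussian perturbations in the setting of contextual bandits. Kasiviswanathan and Rudelson~\cite{KR} proved that a product $XR$, with $X$ fixed and $R$ sub-gaussian, is a restricted isometry after rescaling once the stable rank $\mathrm{sr}(X):=\|X\|_\frob^2/\|X\|_{\mathrm{op}}^2$ is $\Omega(s\log(en/s))$.

The result closest to ours is~\cite[Theorem~1.7]{AHT}. Let $\|M\|_\infty$ be the largest absolute value of an entry of $M$, and let $\|M\|_{\frob,s}$ be the largest Frobenius norm of a submatrix formed by $s$ columns. Suppose that the entries of $R$ are independent and centred, have variance $\sigma^2$, and satisfy $\|R_{ij}\|_p\le\kappa\sigma p^\alpha$ for $p\le\log(en)$. With the dependence on the moments suppressed, that theorem gives $\RNSP(s,\rho,\tau)$ for $M+R$, with probability $1-e^{-\Omega(m)}$, if $m\ge(\log(en))^{\max\{2\alpha-1,1\}}$ and
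\begin{equation}\label{eq:AHT}
m\gtrsim\frac{s\log(en/s)}{\rho^2}+\frac1{(\sigma\tau)^2}+\frac{\min\{\|M\|_{\frob,s}^2,\ \|M\|_\infty^2\,s\log n\}}{(\rho\sigma)^2}.
\end{equation}

\subsection{Our results}\label{sec:results}
We begin with a corollary that can be compared directly with~\eqref{eq:AHT}. The main result, Theorem~\ref{thm:main}, and its converse come after it.

\btopic{Notation} We write $B_p^n$ for the unit ball of $\ell_p^n$, and $\R^S$ for the space of vectors supported in $S$. Throughout, $\xi$ is uniform on $\{\pm1\}^m$ and $g$ is a standard Gaussian vector in $\R^m$. Put
\[
\nu:=\max\{4,\log(en),\log(em)\},
\]
so that $\nu=\log(en)$ when $m\le n$ and $n\ge21$. Let $\sigma,\kappa>0$ and $\alpha\ge1/2$. A random matrix $R\in\R^{m\times n}$ is \emph{$(\sigma,\kappa,\alpha)$-admissible} if its entries are independent and centred, and
\[
\Ex R_{ij}^2\ge\sigma^2,\qquad \|R_{ij}\|_p\le\kappa\sigma p^\alpha\quad(2\le p\le\nu).
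\]
A non-zero mean can always be moved into the seed. The letters $c,C$ denote positive constants that depend on $\kappa$ and $\alpha$ alone and may change between occurrences.

For real $s\ge1$, define
\[
H(s):=s\max\{1,\log(en/s)\},\qquad T_s:=\{v\in\mathbb S^{n-1}:\|v\|_1\le\sqrt s\},\qquad\lambda_s(A):=\min_{v\in T_s}\|Av\|_2.
\]
The function $H$ is increasing, $H(s)\ge\max\{s,\log(en)\}$, and $H(as)\le aH(s)$ for $a\ge1$. Up to constant factors in $s$ and $\tau$, the property $\RNSP(s,1/2,\tau)$ is equivalent to $\lambda_s(A)\ge1/\tau$; see Section~\ref{sec:approach}.

\btopic{Seeds restricted by norm and rank}

\begin{corollary}\label{cor:explicit}
Let $m\le n$, $s\in[n]$, $\rho\in(0,1)$, and $\tau>0$, and let $R\in\R^{m\times n}$ be $(\sigma,\kappa,\alpha)$-admissible. Let $M=M_0+M_1$ be fixed, with $m':=m-\operatorname{rank}M_0\ge1$. If
\begin{equation}\label{eq:explicit}
m'\ge C\max\left\{\frac{s\log(en/s)}{\rho^2},\ \frac1{(\sigma\tau)^2},\ \frac{\|M_1\|_{\frob,s}\sqrt{\log(en/m')}}{\rho\sigma},\ \nu^{\max\{2\alpha-1,1\}}\right\},
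\end{equation}
then $M+R$ has $\RNSP(s,\rho,\tau)$ with probability at least $1-e^{-cm'}$.
\end{corollary}

\begin{remark}\label{rem:compare}
Take $M_0=0$. Since $\|M\|_{\frob,s}\le\sqrt{ms}\,\|M\|_\infty$, the third requirement in~\eqref{eq:explicit} holds once
\begin{equation}\label{eq:sup}
m\ge C(\rho\sigma)^{-2}\|M\|_\infty^2\,s\log(en/m).
\end{equation}
Also, $2\|M\|_{\frob,s}\sqrt{\log(en/m)}/(\rho\sigma)\le\|M\|_{\frob,s}^2/(\rho\sigma)^2+H(s)$. Hence either alternative in~\eqref{eq:AHT} implies~\eqref{eq:explicit}, up to constants.

Now fix $\rho$ and $\sigma$, and let $m\asymp s\log(en/s)$. The permitted size of $\|M\|_{\frob,s}$ grows from $\sqrt m$ in~\eqref{eq:AHT} to $\sqrt{ms}$. Seeds with bounded entries are covered for all $s$, whereas~\eqref{eq:AHT} covers them for $s\le n^{1-\eps}$. In addition, any matrix of rank at most $m/2$ may be added to the seed.
\end{remark}

The dependence on both norms is optimal, including the logarithms.

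\begin{proposition}\label{prop:sharp}
There are absolute constants $c,C>0$ with the following property. Let $R\in\R^{m\times n}$ have independent centred entries in $[-1,1]$. Suppose that $s\le m\le n/C$, that $L\ge C$, and that
\[
m\le cL^2s\log(en/m).
\]
Then there is a seed $M$ with $\|M\|_\infty=L$ and $\|M\|_{\frob,s}=L\sqrt{ms}$ such that $M+R$ fails $\mathrm{NSP}(s)$ with probability at least $1-3e^{-cm}$.
\end{proposition}

For this seed, the displayed condition is the same as $m\le\sqrt c\,\|M\|_{\frob,s}\sqrt{\log(en/m)}$.

\btopic{Arbitrary seeds} For $t>0$, set
\begin{equation}\label{eq:d}
d(M,t):=\Ex\min_{\|z\|_1\le t}\|\xi-Mz\|_2=\Ex\dist(\xi,tMB_1^n).
\end{equation}
This is the expected residual of the Lasso with design $M$ when the response is pure noise. We call $d(M,t)^2$ the \emph{effective number of rows} at scale $t$. It lies in $[0,m]$, and it equals $m$ if $M=0$. Our main theorem deletes the last term of~\eqref{eq:AHT} and puts the effective number of rows in place of $m$.

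\begin{theorem}\label{thm:main}
Let $M\in\R^{m\times n}$ be any fixed matrix and let $R\in\R^{m\times n}$ be $(\sigma,\kappa,\alpha)$-admissible. Let $s\in[n]$, $\rho\in(0,1)$, and $\tau>0$, and set
\[
k:=d\Big(M,\frac{C\sqrt s}{\rho\sigma}\Big)^2.
\]
If
\begin{equation}\label{eq:main}
k\ge\max\left\{C\Big(\frac{s\log(en/s)}{\rho^2}+\frac1{(\sigma\tau)^2}\Big),\ \nu^{\max\{2\alpha-1,1\}}\right\},
\end{equation}
then $M+R$ has $\RNSP(s,\rho,\tau)$ with probability at least $1-e^{-ck}$.
\end{theorem}

\begin{remark}
The hypothesis can be tested efficiently. The minimum in~\eqref{eq:d} is a convex program, and by~\eqref{eq:conc} its value for one sample of $\xi$ is within $z$ of $d(M,t)$ with probability at least $1-2e^{-cz^2}$.
\end{remark}

\btopic{A converse for every seed} Let $d_\gamma(M,t):=\Ex\dist(g,tMB_1^n)$ be the Gaussian version of~\eqref{eq:d}, and put
\[
\Phi_s(M):=\lambda_s(M)+\sigma\,d_\gamma(M,\sqrt s/\sigma).
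\]
Both summands are non-increasing in $s$. The first measures how good the seed is on its own, and the second measures how much the noise can add.

\begin{theorem}\label{thm:converse}
Let $m\le n$ and $s\ge1$, and let $M\in\R^{m\times n}$ be any fixed matrix. Let $R$ have independent centred entries with $\Ex R_{ij}^2\ge\sigma^2$ and $\|R_{ij}\|_{\psi_2}\le\kappa\sigma$. Put $w:=\sigma\sqrt{H(s)}$. With probability at least $1-e^{-H(s)}$, the following hold.
\begin{enumerate}
\item[(i)] $\lambda_s(M+R)\ge c\big(\lambda_{4s}(M)+\sigma\,d(M,C\sqrt s/\sigma)\big)-Cw$.
\item[(ii)] $\lambda_{Cs}(M+R)\le C\,\Phi_s(M)+Cw$.
\item[(iii)] If the entries of $R$ are $N(0,\sigma^2)$, then $\lambda_s(M+R)\ge\frac14\Phi_{4s}(M)-Cw$.
\end{enumerate}
Furthermore, suppose that the entries of $R$ are $N(0,\sigma^2)$, that $n\ge Cm$, and that $\Phi_s(M)\le w$. Then, with probability at least $1-e^{-H(s)}-e^{-m}$,
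\begin{enumerate}
\item[(iv)] $\lambda_{s'}(M+R)=0$, where $s':=C\big(s+H(s)/\log(en/m)\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider Gaussian noise, with $m\le n^{1-\eps}$ and $n$ large. Let $s_*$ be the supremum of those $s\in[1,n]$ with $\Phi_s(M)\ge\sigma\sqrt{H(s)}$, and let $s_*=1$ if there are none. With high probability, (iii) gives $\lambda_s(M+R)>0$ for $1\le s\le cs_*$, and (iv) gives $\lambda_s(M+R)=0$ for $s\ge Cs_*/\eps$. So, for every seed, the order at which $M+R$ ceases to have the robust null space property is $\Theta_\eps(s_*)$.
\end{remark}

\begin{remark}\label{rem:necessary}
Appendix~\ref{app:dist} shows that, for $b\ge1$,
\begin{equation}\label{eq:compare}
d_\gamma(M,bt)\le b\,d(M,t)+\sqrt m\,e^{-b^2/4}.
\end{equation}
Consider any sub-gaussian noise and any seed that needs mending, in the sense that $\lambda_s(M)=0$. Suppose that $m\ge C\eps^{-2}H(s)$, and that $\lambda_{Cs}(M+R)\ge\eps\sigma\sqrt m$ with probability at least $1/2$. By (ii), $d_\gamma(M,\sqrt s/\sigma)\ge c\eps\sqrt m$. Then~\eqref{eq:compare} gives $d(M,c_\eps\sqrt s/\sigma)^2\ge c_\eps m$, where $c_\eps>0$ depends on $\eps$ and $\kappa$. Thus, at the usual level of robustness $\tau\asymp1/(\sigma\sqrt m)$ and for fixed $\rho$, the condition that Theorem~\ref{thm:main} places on such a seed is also necessary, up to constants.
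\end{remark}

\btopic{Multiplicative perturbations} The concluding section of~\cite{AHT} asks for which noise distributions a product of a fixed matrix and a random one has the robust null space property. Our method shows that a stable rank condition as in~\cite{KR} suffices for all admissible noise.

\begin{corollary}\label{cor:product}
Let $X\ne0$ be a fixed matrix with $m$ columns, let $R\in\R^{m\times n}$ be $(\sigma,\kappa,\alpha)$-admissible, and let $s\in[n]$ and $\rho\in(0,1)$. If $\mathrm{sr}(X)\ge\max\{C\rho^{-2}s\log(en/s),\nu^{\max\{2\alpha-1,1\}}\}$, then $XR$ has $\RNSP\big(s,\rho,C/(\sigma\|X\|_\frob)\big)$ with probability at least $1-e^{-c\,\mathrm{sr}(X)}$.
\end{corollary}

\subsubsection{Overarching argument}\label{sec:approach}
As in~\cite{AHT,DLR}, we reduce the problem to a restricted singular value:
\begin{equation}\label{eq:reduce}
\lambda_{4s/\rho^2}(A)\ge1/\tau\quad\Longrightarrow\quad A\text{ has }\RNSP(s,\rho,\tau).
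\end{equation}
Indeed, a unit vector violating~\eqref{eq:rnsp} has $\|v\|_1\le\sqrt s+\sqrt s/\rho\le2\sqrt s/\rho$ and $\tau\|Av\|_2<1$. Conversely, for $s\ge16$, the property implies $\lambda_{s/16}(A)\ge1/(2\tau)$. To see this, take $v\in T_{s/16}$ and let $S$ index its $s$ largest entries in absolute value. Then $\|v_{\bar S}\|_2\le\|v\|_1/\sqrt s\le1/4$, and~\eqref{eq:rnsp} gives $3/4\le1/4+\tau\|Av\|_2$.

To bound $\|(M+R)v\|_2$ from below, we pair $(M+R)v$ only with vectors $u$ that are nearly orthogonal to every column of $M$. These vectors form a convex set $U$, and by duality $\Ex\max_{u\in U}\inner u\xi\gtrsim d(M,t)$. The seed plays no further role. It remains to prove that $\max_{u\in U}\inner u{Rv}$ is at least of the same order for all $v\in T_s$. Theorem~\ref{thm:norm} does this for every symmetric convex $U$.

\subsubsection{Our contribution}
The small-ball method, which drives~\cite{AK,AHT,DLR,LM,SJC}, counts the rows $i$ for which $|(Av)_i|$ is not small. Such a count does not control a general seminorm of $Rv$, and heavy tails prevent a direct use of concentration. Our replacement for it rests on a flattening argument. It shows that vectors of $U$ with uniformly small entries already attain a constant fraction of the Rademacher average of $U$. Against such vectors, heavy-tailed columns behave as sub-gaussian ones do.

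Two special cases are accessible by earlier means. If $M_1=0$ and the noise is sub-gaussian with equal variances, Corollary~\ref{cor:explicit} follows by projecting away the range of $M_0$ and applying~\cite{KR}. For Gaussian noise, Theorem~\ref{thm:norm} follows from Gordon's inequality~\cite{Gor}. We are not aware of an earlier criterion that applies to all seeds, or of earlier lower bounds in terms of the seed. We do not weaken the moment assumption of~\cite{AHT}, apart from allowing unequal variances. Unlike~\cite{AHT}, we do not track how the constants depend on $\kappa$ and $\alpha$.

\section{A lower bound in arbitrary seminorms}

Replacing $(M,R,\tau)$ by $(M/\sigma,R/\sigma,\sigma\tau)$, we assume from now on that $\sigma=1$. By a \emph{body} we mean a non-empty compact convex set $U\subseteq\R^m$ with $U=-U$; its interior may be empty. Its support function $h_U(y):=\max_{u\in U}\inner uy$ is a seminorm.

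\begin{theorem}\label{thm:norm}
Let $R\in\R^{m\times n}$ be $(1,\kappa,\alpha)$-admissible, let $s\ge1$, and let
\[
k\ge\max\{CH(s),\nu^{\max\{2\alpha-1,1\}}\}.
\]
Let $U\subseteq B_2^m$ be a body with $\Ex h_U(\xi)\ge\sqrt k/2$. Then, with probability at least $1-e^{-ck}$,
\[
h_U(Rv)\ge c\sqrt k\qquad\text{for all }v\in T_s.
\]
\end{theorem}

This is proved in Section~\ref{sec:norm}. We shall use three standard facts.

\emph{Concentration.} If $Y$ has independent coordinates in $[-b,b]$ and $f$ is convex and $a$-Lipschitz, then Talagrand's inequality gives
\begin{equation}\label{eq:conc}
\Pr\{|f(Y)-\Ex f(Y)|>z\}\le2\exp\big(-cz^2/(ab)^2\big),
\end{equation}
with $c$ absolute. The same holds for a standard Gaussian $Y$, with $b=1$ and without convexity~\cite[Theorems~5.2.16 and~5.2.2]{Ver}.

\emph{Contraction.} If $f$ is convex, then $\Ex f(a_1\xi_1,\dots,a_m\xi_m)$ is convex and even in each $a_i$. It is therefore non-decreasing in each $|a_i|$.

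\emph{Maurey's covering bound.} If the $n$ columns of $X$ have length at most $D$ and $N$ is a positive integer, then $XB_1^n$ can be covered by $(e(2n+N)/N)^N$ or fewer Euclidean balls of radius $D/\sqrt N$; see~\cite[Appetizer]{Ver}.

\section{Proof of the main result: Theorem~\ref{thm:main}}

\subsection{Core ingredients}
Three propositions go into Theorem~\ref{thm:norm}. In all of them, $R$ is $(1,\kappa,\alpha)$-admissible and $k$ exceeds a sufficiently large constant. Raising $\alpha$ to $1$ preserves the hypotheses of Theorem~\ref{thm:norm}, so we assume that $\alpha\ge1$.

The first proposition limits the large entries of the vectors in a body. For weights $\omega_1,\dots,\omega_m$ and $J\subseteq[m]$, write $\omega(J):=\sum_{i\in J}\omega_i$.

\begin{proposition}\label{prop:flat}
Let $U\subseteq\sqrt kB_2^m$ be a body with $\Ex h_U(\xi)\ge k/2$. There are weights $\omega_i\in[1,\nu]$ and a body $V\subseteq U$ such that:
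\begin{enumerate}
\item[(a)] $\Ex h_V(\xi)\ge k/8$;
\item[(b)] $\sum_i\omega_i(|u_i|-1)_+\le32k$ for all $u\in V$;
\item[(c)] for each $\delta\in(0,1]$, at most $e^{2\delta k+1}$ sets $J\subseteq[m]$ satisfy $\omega(J)\le\delta^2k$.
\end{enumerate}
\end{proposition}

The second deals with vectors of fixed support, and it tolerates arbitrary errors in a fixed set of rows.

\begin{proposition}\label{prop:head}
There is $\beta=\beta(\kappa,\alpha)\in(0,1)$ with the following property. Let $V\subseteq\sqrt kB_2^m$ be a body with $\Ex h_V(\xi)\ge k/8$. Let $S\subseteq[n]$ and $J\subseteq[m]$ satisfy $|S|+|J|\le\beta k$. Then, with probability at least $1-e^{-\beta k}$,
\begin{equation}\label{eq:head}
h_V(Rx+y)\ge\beta k\|x\|_2\qquad\text{for all }x\in\R^S,\ y\in\R^J.
\end{equation}
\end{proposition}

The third is the only one that uses moments beyond the fourth. Define
\[
\Lambda:=e^4\kappa\nu^\alpha,\qquad\tilde R_{ij}:=R_{ij}\ind\{|R_{ij}|\le\Lambda\},
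\]
and let $J_*$ be the set of rows in which $R$ and $\tilde R$ differ.

\begin{proposition}\label{prop:tail}
Let $z>0$.
\begin{enumerate}
\item[(a)] $\Pr\{\nu|J_*|>z\}\le e^{-2z}$.
\item[(b)] If $W\in\R^{m\times n}$ is fixed, $\|W\|_\frob^2\le k$, and $\|W\|_\infty\le b$, then
\[
\Pr\Big\{\sum_{i,j}W_{ij}\tilde R_{ij}>C\sqrt k+z\Big\}\le\exp\Big(-c\min\Big\{\frac{z^2}k,\frac z{b\nu^{\alpha-1}}\Big\}\Big).
\]
\end{enumerate}
\end{proposition}

These are proved in Sections~\ref{sec:flat}--\ref{sec:tail}. We take them for granted in the rest of this section.

\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:norm}
Apply Proposition~\ref{prop:flat} to $\sqrt k\,U$, obtaining $V$ and $(\omega_i)$. It suffices to show that $h_V(Rv)\ge\beta k/16$ on $T_s$ with the stated probability. Set
\[
\delta:=\beta/66,\qquad\Gamma:=2/\delta^3.
\]
A further constant $\theta\in(0,\delta^2/2]$ is fixed in Step~3. The constant $C$ of the theorem is chosen last, and in particular $\theta k\ge5H(s)$.

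Let $q$ be the largest member of $[n]$ with $H(q)\le\theta k$. If $q<n$, then $H(5s)\le\theta k<H(q+1)\le2q\nu$. Since $k\ge\nu^{2\alpha-1}$, it follows that
\begin{equation}\label{eq:q}
q=n\qquad\text{or}\qquad q\ge\max\{4s,\ \theta\nu^{2\alpha-2}/2\}.
\end{equation}
Below, $S$ ranges over the $q$-subsets of $[n]$, of which there are at most $e^{H(q)}\le e^{\theta k}$. Define two families of subsets of $[m]$ by
\[
\cJ:=\{J:\omega(J)\le\delta^2k\},\qquad\cJ_0:=\{J:\nu|J|\le\theta k\}.
\]
Every $J\in\cJ_0$ has $\omega(J)\le\delta^2k/2$, and $|\cJ_0|\le(m+1)^{\theta k/\nu}\le e^{\theta k}$.

Let $\cE_S$ be the event that~\eqref{eq:head} holds for all $J\in\cJ$. It depends only on the columns of $R$ indexed by $S$. For $J\in\cJ$ we have $q+|J|\le(\theta+\delta^2)k\le\beta k$. By Propositions~\ref{prop:flat}(c) and~\ref{prop:head},
\begin{equation}\label{eq:ES}
\Pr\{\text{some }\cE_S\text{ fails}\}\le e^{\theta k+2\delta k+1-\beta k}\le e^{-\beta k/2}.
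\end{equation}

\emph{Step 1: bounded entries suffice.} For $J\in\cJ_0$, let
\[
V_J:=\{u\in V:\|u\|_\infty\le\Gamma,\ u_J=0\}.
\]
We claim that on $\cE_S$,
\begin{equation}\label{eq:VJ}
h_{V_J}(Rx)\ge\tfrac12\beta k\|x\|_2\qquad\text{for all }x\in\R^S.
\end{equation}
Let $\|x\|_2=1$. For $u\in V$, the infimum of $\inner u{Rx-y-z}+\Gamma\|z\|_1$ over $y\in\R^J$ and $z\in\R^m$ equals $\inner u{Rx}$ if $u\in V_J$, and $-\infty$ otherwise. As $V$ is compact and convex, the minimax theorem gives
\[
h_{V_J}(Rx)=\inf_{y\in\R^J,\ z\in\R^m}\big(h_V(Rx-y-z)+\Gamma\|z\|_1\big).
\]
To prove~\eqref{eq:VJ}, we need only consider $z$ with $\|z\|_1\le k/\Gamma$. For such $z$, let $I:=\{i:|z_i|>\delta\omega_i\}$. Then $\omega(I)\le k/(\delta\Gamma)=\delta^2k/2$, so $I\cup J\in\cJ$. Using $|u_i|\le1+(|u_i|-1)_+$ and Proposition~\ref{prop:flat}(b), we get for every $u\in V$ that
\[
|\inner u{z_{\bar I}}|\le\|z\|_1+\delta\sum_i\omega_i(|u_i|-1)_+\le33\delta k=\beta k/2.
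\]
Hence $h_V(Rx-y-z)\ge h_V(Rx-y-z_I)-\beta k/2\ge\beta k/2$, where the last step is~\eqref{eq:head} for $I\cup J$. This proves~\eqref{eq:VJ}.

\emph{Step 2: few vectors suffice.} On $\cE_S$, the map $x\mapsto h_{V_J}(Rx)$ is a norm on $\R^S$. Its unit sphere has a $1/3$-net, in the same norm, of size at most $7^q$. For each point $x'$ of the net, choose $u\in V_J$ with $\inner u{Rx'}\ge5/6$. We obtain a set $\cU_{S,J}\subseteq V_J$ of size at most $7^q\le e^{2\theta k}$ such that
\begin{equation}\label{eq:cert}
\max_{u\in\cU_{S,J}}\inner u{Rx}\ge\tfrac12h_{V_J}(Rx)\ge\tfrac14\beta k\|x\|_2\qquad\text{for all }x\in\R^S.
\end{equation}
The vectors can be taken from a fixed countable dense subset of $V_J$. Thus $\cU_{S,J}$ can be chosen as a measurable function of the columns indexed by $S$. Off $\cE_S$, put $\cU_{S,J}:=\emptyset$.

\emph{Step 3: the other columns.} Let $P:=\{z\in\R^n:\|z\|_1\le\sqrt q,\ \|z\|_\infty\le1/\sqrt q\}$. We claim that, with probability at least $1-e^{-\theta k}$,
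\begin{equation}\label{eq:tails}
|\inner u{\tilde Rz_{\bar S}}|\le\beta k/16\qquad\text{for all }S,\ J\in\cJ_0,\ u\in\cU_{S,J},\ z\in P.
\end{equation}
This is trivial if $q=n$, so let $q<n$. By linearity and symmetry, it suffices to bound $\inner u{\tilde Rz_{\bar S}}$ from above at the vertices of $P$. Each vertex has $q$ non-zero entries, all equal to $\pm1/\sqrt q$. There are $2^q\binom nq\le e^{2\theta k}$ vertices.

Fix $S$, $J$, and a vertex $z$, and condition on the columns indexed by $S$. This fixes $\cU_{S,J}$ and does not change the law of the other columns. For $u\in\cU_{S,J}$, apply Proposition~\ref{prop:tail}(b) with $W=uz_{\bar S}^{\mathsf T}$, $b=\Gamma/\sqrt q$, and deviation $\beta k/32$. In view of~\eqref{eq:q}, the conditional probability that $\inner u{\tilde Rz_{\bar S}}>\beta k/16$ is at most $\exp(-c_1\sqrt\theta\,k)$, where $c_1>0$ does not depend on $\theta$. There are at most $e^{6\theta k}$ quadruples $(S,J,u,z)$. Choosing $\theta$ so small that $7\theta\le c_1\sqrt\theta$ proves the claim.

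\emph{Step 4: conclusion.} By~\eqref{eq:ES}, Step~3, and Proposition~\ref{prop:tail}(a), with probability at least $1-e^{-ck}$ all the events $\cE_S$ occur, \eqref{eq:tails} holds, and $J_*\in\cJ_0$. Assume this.

Let $v\in T_s$, and let $S$ index its $q$ largest entries in absolute value. If $q=n$, then $v_{\bar S}=0$. Otherwise, $\|v_{\bar S}\|_\infty\le\sqrt s/q$ and $\|v_{\bar S}\|_2^2\le s/q\le1/4$. In both cases $v_{\bar S}\in P$ and $\|v_S\|_2\ge1/2$. By~\eqref{eq:cert}, some $u\in\cU_{S,J_*}$ has $\inner u{Rv_S}\ge\beta k/8$. Since $u$ vanishes on $J_*$,
\[
h_V(Rv)\ge\inner u{Rv_S}+\inner u{\tilde Rv_{\bar S}}\ge\beta k/16.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Let $t>0$ be such that $d:=d(M,t)>0$, and put
\[
f(y):=\dist(y,tMB_1^n)=\max_{u\in B_2^m}\big(\inner uy-t\|M^{\mathsf T}u\|_\infty\big),\qquad U:=\{u\in B_2^m:t\|M^{\mathsf T}u\|_\infty\le d\}.
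\]
Given $y$, let $u$ attain the maximum and let $b:=t\|M^{\mathsf T}u\|_\infty$. Then $\frac d{d+b}u\in U$, so
\begin{equation}\label{eq:dual}
h_U(y)\ge\frac{d\,(f(y)+b)}{d+b}\ge\min\{f(y),d\}\ge d-|f(y)-d|.
\end{equation}
Moreover, for real $s\ge1$, all $u\in U$ and $v\in T_s$ satisfy $|\inner u{Mv}|\le d\sqrt s/t$. Therefore
\begin{equation}\label{eq:seedgone}
\lambda_s(M+R)\ge\min_{v\in T_s}h_U(Rv)-d\sqrt s/t.
\end{equation}

The function $f$ is convex and $1$-Lipschitz, and $\Ex f(\xi)=d$. By~\eqref{eq:conc} and~\eqref{eq:dual}, we have $\Ex h_U(\xi)\ge d/2$ once $d$ exceeds an absolute constant. Theorem~\ref{thm:norm} with $k=d^2$, combined with~\eqref{eq:seedgone}, now gives
\begin{equation}\label{eq:lambda}
\Pr\{\lambda_s(M+R)\ge cd\}\ge1-e^{-cd^2}\quad\text{if }t\ge C\sqrt s\text{ and }d^2\ge\max\{CH(s),\nu^{\max\{2\alpha-1,1\}}\}.
\end{equation}
Apply this with $4s/\rho^2$ in place of $s$, noting that $H(4s/\rho^2)\le4\rho^{-2}s\log(en/s)$. If the constant in~\eqref{eq:main} is large enough, then $cd\ge1/\tau$, and~\eqref{eq:reduce} completes the proof.\qed

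\subsection{Proofs of the corollaries}
Every matrix $X$ with $m$ columns satisfies $\Ex\|X\xi\|_2^2=\|X\|_\frob^2$ and $\Ex\|X\xi\|_2^4\le3\|X\|_\frob^4$. By H\"older's inequality,
\begin{equation}\label{eq:khin}
\Ex\|X\xi\|_2\ge\|X\|_\frob/\sqrt3.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $t=C_1\sqrt s/\rho$ be the scale appearing in Theorem~\ref{thm:main}. It suffices to show that $d(M,t)\ge\sqrt{m'}/20$ when the constant $C$ in~\eqref{eq:explicit} is large.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by the columns of $M_0$ and the $s$ longest columns of $M_1$. Its rank is at least $m'-s\ge m'/2$. The columns of $\Pi M$ have length at most $D:=\|M_1\|_{\frob,s}/\sqrt s$. For fixed $y\in\R^m$, symmetry and~\eqref{eq:khin} give $\Ex\|\Pi\xi-y\|_2\ge\Ex\|\Pi\xi\|_2\ge\frac25\sqrt{m'}$. So~\eqref{eq:conc} yields an absolute constant $c_0>0$ with
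\[
\Pr\{\|\Pi\xi-y\|_2<\sqrt{m'}/5\}\le2e^{-c_0m'}.
\]

Put $a:=\log(en/m')\ge1$ and $N:=\lfloor\eta m'/a\rfloor$, where $\eta\in(0,1)$ is a small absolute constant. Since $m'\ge C\nu\ge Ca$, we have $N\ge\eta m'/(2a)$. Maurey's bound covers $t\Pi MB_1^n$ by balls of radius $tD/\sqrt N$. For small $\eta$, the logarithm of their number is at most
\[
N\log\frac{3en}N\le\frac{\eta m'}a\log\frac{3ae^a}\eta\le\eta m'\Big(2+\log\frac3\eta\Big)\le\frac{c_0m'}2.
\]
By~\eqref{eq:explicit}, $tD\le C_1m'/(C\sqrt a)$, so the radius is at most $\sqrt{m'}/10$ for large $C$. A union bound over the centres shows that, with probability at least $1/2$,
\[
\dist(\xi,tMB_1^n)\ge\dist(\Pi\xi,t\Pi MB_1^n)\ge\sqrt{m'}/10.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
Let $U\subseteq B_2^m$ be the image of the Euclidean unit ball under $X^{\mathsf T}/\|X\|_{\mathrm{op}}$, so that $h_U(y)=\|Xy\|_2/\|X\|_{\mathrm{op}}$. By~\eqref{eq:khin}, Theorem~\ref{thm:norm} applies with $k=\mathrm{sr}(X)$ and with $4s/\rho^2$ in place of $s$. It gives $\lambda_{4s/\rho^2}(XR)\ge c\|X\|_\frob$. Now use~\eqref{eq:reduce}.
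\end{proof}

\section{Flattening: Proof of Proposition~\ref{prop:flat}}\label{sec:flat}

For each $\xi$, choose $u^*(\xi)\in U$ with $\inner{u^*(\xi)}\xi=h_U(\xi)$. Put $a_i:=\Ex u_i^*(\xi)^2$, so that $\sum_ia_i\le k$. With $1/0=\infty$, define
\[
\omega_i:=\min\{\nu,\max\{1,1/a_i\}\},\qquad V:=\Big\{u\in U:\sum_i\omega_i(|u_i|-1)_+\le32k\Big\}.
\]
Then $V$ is a body and (b) holds.

To prove (a), we smooth the maximiser. Obtain $\xi'$ from $\xi$ by flipping each sign independently with probability $1/4$, and let
\[
u(\xi):=\Ex\{u^*(\xi')\mid\xi\}.
\]
By convexity, $u(\xi)\in U$. Write $r:=\Ex h_U(\xi)\ge k/2$. Since $\xi'$ is uniform and $\Ex\{\xi\mid\xi'\}=\xi'/2$,
\[
\Ex\inner{u(\xi)}\xi=\Ex\inner{u^*(\xi')}\xi=r/2.
\]
Each coordinate $u_i$ is the image of $u_i^*$ under the noise operator with correlation $1/2$. Bonami's hypercontractive inequality states that the noise operator is a contraction from $L^2$ to $L^4$ for every correlation in $[0,1/\sqrt3]$; see~\cite[Chapter~9]{OD}. Hence $\Ex u_i(\xi)^4\le a_i^2$, and also $\Ex u_i(\xi)^2\le a_i$. As $(|x|-1)_+\le\min\{x^2,x^4\}$,
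\[
\omega_i\,\Ex(|u_i(\xi)|-1)_+\le\omega_i\min\{a_i,a_i^2\}\le a_i.
\]
Summing over $i$ and using Markov's inequality gives $\Pr\{u(\xi)\notin V\}\le1/32$.

By~\eqref{eq:conc}, $\Ex h_U(\xi)^2\le r^2+Ck\le2r^2$, because $k$ is large. We have $\inner{u(\xi)}\xi\le h_V(\xi)+h_U(\xi)\ind\{u(\xi)\notin V\}$. Taking expectations and applying the Cauchy--Schwarz inequality, we obtain
\[
\Ex h_V(\xi)\ge r/2-\sqrt{2r^2/32}=r/4\ge k/8.
\]

For (c), the number of sets in question is at most
\[
\sum_{J\subseteq[m]}e^{\delta k-\omega(J)/\delta}=e^{\delta k}\prod_i\big(1+e^{-\omega_i/\delta}\big)\le\exp\Big(\delta k+\sum_ie^{-\omega_i/\delta}\Big).
\]
If $\omega_i=\nu$, then $e^{-\omega_i/\delta}\le1/m$. Otherwise $\omega_i\ge1/a_i$, and $e^{-\omega_i/\delta}\le\delta/\omega_i\le\delta a_i$. So the last sum is at most $1+\delta k$.\qed

\section{Fixed supports: Proof of Proposition~\ref{prop:head}}\label{sec:head}

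We use the net argument from Milman's proof of Dvoretzky's theorem~\cite{MS}, with the net taken in the expected seminorm.

\begin{lemma}\label{lem:net}
Let $N$ be a random seminorm on a real vector space of dimension $D$, with finite mean $\bar N(x):=\Ex N(x)$. Suppose that $\Pr\{|N(x)-\bar N(x)|>\bar N(x)/4\}\le p$ for every $x$. Then, with probability at least $1-11^Dp$, we have $N(x)\ge\bar N(x)/3$ for all $x$.
\end{lemma}

\begin{proof}
Almost surely, $N$ vanishes on a basis of the kernel of the seminorm $\bar N$, and hence on the whole kernel. Passing to the quotient, we may assume that $\bar N$ is a norm. Its unit sphere has a $1/5$-net of size at most $11^D$. With the stated probability, $3/4\le N\le5/4$ on this net. The maximum $\mu$ of $N$ on the sphere then satisfies $\mu\le5/4+\mu/5$, so $\mu\le25/16$. The minimum is at least $3/4-\mu/5>1/3$.
\end{proof}

We first extract bounded randomness from $R$ by a Bernoulli decomposition, a classical device (see, e.g.,~\cite{AGKW}). Let $R'$ be an independent copy of $R$, and let $\Delta:=(R-R')/2$. Then $\Ex\Delta_{ij}^2\ge1/2$ and $\Ex\Delta_{ij}^4\le(4^\alpha\kappa)^4$. With $b:=2(4^\alpha\kappa)^2$, set
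\[
Z_{ij}:=\Delta_{ij}\ind\{|\Delta_{ij}|\le b\},\qquad Y:=R-Z.
\]
The entries of $Z$ are independent, symmetric, and bounded by $b$. They satisfy $\Ex Z_{ij}^2\ge1/2-\Ex\Delta_{ij}^4/b^2\ge1/4$.

Let $\eps=(\eps_{ij})$ be an independent array of uniform signs, and write $Z^\eps:=(\eps_{ij}Z_{ij})$. Then $Z^\eps$ has the law of $Z$. The $(i,j)$ entry of $Y+Z^\eps$ is $R'_{ij}$ if $\eps_{ij}=-1$ and $|\Delta_{ij}|\le b$, and it is $R_{ij}$ otherwise. The event $|\Delta_{ij}|\le b$ is invariant under exchanging $R_{ij}$ and $R'_{ij}$. Hence $Y+Z^\eps$ has the law of $R$, and it suffices to prove~\eqref{eq:head} for this matrix.

Let $x\in\R^S$ be a unit vector. The coordinates of $Zx$ are independent and symmetric, with second moment at least $1/4$ and fourth moment at most $3b^4$. By H\"older's inequality, $\Ex|(Zx)_i|\ge c$. Jensen's inequality and contraction give
\[
\Ex h_V(Zx)\ge\Ex h_V\big((\xi_i\,\Ex|(Zx)_i|)_{i\in[m]}\big)\ge ck/8.
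\]
As a function of $Z$, the quantity $h_V(Zx)$ is convex and $\sqrt k$-Lipschitz. By~\eqref{eq:conc} and Lemma~\ref{lem:net}, there are constants $c_2,c_3>0$ such that $h_V(Zx)\ge2c_2k\|x\|_2$ for all $x\in\R^S$, except with probability $2\cdot11^{|S|}e^{-c_3k}$. The same is true of $Z^\eps$. By Markov's inequality, outside a set of pairs $(Y,Z)$ of probability at most $4\cdot11^{|S|}e^{-c_3k}$, the estimate for $Z^\eps$ has conditional probability at least $1/2$. For such pairs,
\begin{equation}\label{eq:condmean}
\Ex_\eps h_V(Z^\eps x)\ge c_2k\|x\|_2\qquad\text{for all }x\in\R^S.
\end{equation}

Fix $(Y,Z)$ satisfying~\eqref{eq:condmean}, and consider the seminorm
\[
N(x,y):=h_V(Yx+y+Z^\eps x)
\]
on $\R^S\times\R^J$, which is random through $\eps$ alone. Averaging over $\eps$ and $-\eps$, and using that $h_V$ is a seminorm, gives
\[
\bar N(x,y)\ge\Ex_\eps h_V(Z^\eps x)\ge c_2k\|x\|_2.
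\]
As a function of $\eps$, the value $N(x,y)$ is convex and $b\sqrt k\|x\|_2$-Lipschitz; if $x=0$, it is constant. By~\eqref{eq:conc}, Lemma~\ref{lem:net} applies with $p=2e^{-c_4k}$. It yields $N(x,y)\ge c_2k\|x\|_2/3$ for all $(x,y)$.

The total failure probability is at most $6\cdot11^{\beta k}e^{-\min\{c_3,c_4\}k}$. This is at most $e^{-\beta k}$ if $\beta\le c_2/3$ is small enough and $k$ is large.\qed

\section{Truncation: Proof of Proposition~\ref{prop:tail}}\label{sec:tail}

Markov's inequality with exponent $\nu$ gives $\Pr\{|R_{ij}|>\Lambda\}\le e^{-4\nu}$. Since $m,n\le e^\nu$ and the rows are independent, $\Pr\{|J_*|\ge j\}\le(mne^{-4\nu})^j\le e^{-2\nu j}$ for every positive integer $j$. This proves (a).

For (b), the entries of $R$ are centred, so the Cauchy--Schwarz inequality gives $|\Ex\tilde R_{ij}|\le2^\alpha\kappa e^{-2\nu}\le C/(mn)$. Thus $\sum_{i,j}W_{ij}\tilde R_{ij}$ has mean at most $C\sqrt k$. Next, let $p\ge2$ be an integer, and recall that $\alpha\ge1$. Then
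\[
\Ex|\tilde R_{ij}|^p\le
\begin{cases}
\kappa^pp^{\alpha p}\le\kappa^pp^{2\alpha}(p\nu^{\alpha-1})^{p-2},&p\le\nu,\\
4^\alpha\kappa^2\Lambda^{p-2}\le4^\alpha\kappa^2(e^4\kappa p\nu^{\alpha-1})^{p-2},&p>\nu.
\end{cases}
\]
As $p^p\le e^pp!$ and $p^{2\alpha}\le e^{2\alpha p}$, in both cases
\[
\sum_{i,j}\Ex|W_{ij}\tilde R_{ij}|^p\le\frac{p!}2\cdot Ck\cdot(Cb\nu^{\alpha-1})^{p-2}.
\]
This is the moment condition of Bernstein's inequality~\cite[Theorem~2.10]{BLM}. By that inequality, for every $x>0$, the sum exceeds its mean by more than $\sqrt{2Ckx}+Cb\nu^{\alpha-1}x$ with probability at most $e^{-x}$. Part (b) follows.\qed

\section{Optimality: Proofs of Theorem~\ref{thm:converse} and Proposition~\ref{prop:sharp}}

\subsection{Core ingredients}
Let $G\in\R^{m\times n}$ and $g'\in\R^n$ be standard Gaussian, with $g'$ independent of $g$. We use the standard width estimate~\cite[Section~10.3]{Ver}
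\begin{equation}\label{eq:width}
\Ex\max\{\inner{g'}v:v\in\sqrt sB_1^n\cap B_2^n\}\le C\sqrt{H(s)}.
\end{equation}
Maurey's bound with $N=\lceil16s\rceil$ shows that
\begin{equation}\label{eq:pieces}
\sqrt sB_1^n\text{ is a union of at most }e^{CH(s)}\text{ compact convex sets of diameter at most }1/2.
\end{equation}
We call these sets \emph{pieces}. The following two lemmas are proved in the appendices.

\begin{lemma}\label{lem:dom}
Let $R$ have independent centred entries with $\|R_{ij}\|_{\psi_2}\le\kappa$. There is $C_0=C_0(\kappa)\ge1$ such that, for every convex $F$ that is $2$-Lipschitz in the Frobenius norm and every $z>0$,
\[
\Pr\{F(R)>\Ex F(C_0G)+z\}\le e^{-cz^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:hull}
Let $K\subseteq\R^m$ be a body with non-empty interior, and let $N\ge Cm$ for a large absolute constant $C$. Let $X_1,\dots,X_N\in\R^m$ be independent, with $\Pr\{|\inner u{X_j}|\ge h_K(u)\}\ge\sqrt{m/N}$ for all $u$ and $j$. Then $K\subseteq\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}$ with probability at least $1-e^{-m}$.
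\end{lemma}

Lemma~\ref{lem:hull} is a version, for vectors that need not be identically distributed, of known inclusions for random polytopes~\cite{GKKMR,LPRT}. To apply it, we use that a symmetric random variable $\zeta$ satisfies
\begin{equation}\label{eq:shift}
\Pr\{|a+\zeta|\ge z\}\ge\Pr\{\zeta\ge z\}\qquad\text{for all }a\in\R,\ z\ge0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:converse}}
Here $w=\sqrt{H(s)}\ge1$. Parts (i)--(iii) use four events in total. The constants are chosen so that each fails with probability at most $e^{-3H(s)}$.

\emph{Part (i).} The matrix $R$ is $(1,C,1/2)$-admissible, and $\nu\le4H(s)$. We claim that, with the required probability,
\begin{equation}\label{eq:low1}
\lambda_s(M+R)\ge c\,d(M,C\sqrt s)-Cw.
\end{equation}
If $d(M,C\sqrt s)$ exceeds a large multiple of $w$, this follows from~\eqref{eq:lambda}. Otherwise, the right hand side is negative once the coefficient of $w$ is large enough.

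Next, let $Q$ be a piece of $\sqrt sB_1^n$ that meets $T_s$. Each $v\in Q$ has $\|v\|_2\ge1/2$, so $v/\|v\|_2\in T_{4s}$ and $\|Mv\|_2\ge\lambda_{4s}(M)/2$. Since $MQ$ is convex, there is a deterministic $u_Q\in B_2^m$ with $\inner{u_Q}{Mv}\ge\lambda_{4s}(M)/2$ for all $v\in Q$. By Lemma~\ref{lem:dom}, \eqref{eq:width}, and a union bound over the pieces, we may assume that $|\inner{u_Q}{Rv}|\le Cw$ for all such $Q$ and all $v\in T_s$. Then
\begin{equation}\label{eq:low2}
\lambda_s(M+R)\ge\lambda_{4s}(M)/2-Cw.
\end{equation}
Averaging~\eqref{eq:low1} and~\eqref{eq:low2} gives (i).

\emph{Part (ii).} Put $C_1:=2C_0$ and $t:=C_1\sqrt s$. Split $tB_1^n$ into at most $e^{CH(s)}$ pieces $Q$ by~\eqref{eq:pieces}. Then
\[
\Ex\min_Q\dist(C_1g,MQ)=C_1d_\gamma(M,\sqrt s).
\]
Each of these distances is $C_1$-Lipschitz in $g$. By~\eqref{eq:conc}, the largest of their deviations from their means has expectation at most $Cw$. So some piece $Q$ satisfies $\Ex\dist(C_1g,MQ)\le C_1d_\gamma(M,\sqrt s)+Cw$.

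Let $K:=(Q-Q)/2$, a symmetric compact convex subset of $tB_1^n\cap\frac14B_2^n$. Since $2\dist(y,MK)\le\dist(y,MQ)+\dist(-y,MQ)$ for all $y$,
\begin{equation}\label{eq:K}
\Ex\dist(C_1g,MK)\le C_1d_\gamma(M,\sqrt s)+Cw.
\end{equation}
Fix $v_0\in T_s$ with $\|Mv_0\|_2=\lambda_s(M)$, and define
\[
F(X):=\max_{u\in B_2^m}\ \max_{v\in v_0+K}\big(\inner u{Xv}-h_{MK}(u)\big).
\]
This function is convex and $2$-Lipschitz. For pairs $(u,v)$ and $(u',v')$ in the index set,
\[
\|uv^{\mathsf T}-u'v'^{\mathsf T}\|_\frob^2\le4\|u-u'\|_2^2+4\|v-v'\|_2^2.
\]
The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with the larger increments has the larger expected supremum~\cite[Theorem~2.2.3]{AT}. Hence
\[
\Ex F(C_0G)\le\Ex\max_{u\in B_2^m}\big(C_1\inner gu-h_{MK}(u)\big)+C_1\Ex\max_{v\in v_0+K}\inner{g'}v.
\]
The first term is the left hand side of~\eqref{eq:K}, and the second is at most $Cw$ by~\eqref{eq:width}. By Lemma~\ref{lem:dom}, we may assume that $F(R)\le C_1d_\gamma(M,\sqrt s)+Cw$.

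For each $u$ there is $z\in K$ with $\inner u{Mz}=-h_{MK}(u)$. The minimax theorem therefore gives
\[
\min_{z\in K}\|Mz+R(v_0+z)\|_2=\max_{u\in B_2^m}\min_{z\in K}\inner u{Mz+R(v_0+z)}\le F(R).
\]
For a minimiser $z$, the vector $v:=v_0+z$ satisfies
\begin{equation}\label{eq:witness}
\|v-v_0\|_2\le1/4,\qquad\|v\|_1\le2t,\qquad\|(M+R)v\|_2\le C\Phi_s(M)+Cw.
\end{equation}
Normalising $v$ proves (ii).

\emph{Part (iii).} Define $f$ and $U$ as in Section~\ref{sec:main}, but with $t=2\sqrt s$ and $d=d_\gamma(M,t)$. Both~\eqref{eq:dual} and~\eqref{eq:seedgone} remain valid, and the former gives $\Ex h_U(g)\ge d-C$. Schechtman's deviation inequality~\cite[Theorem~11.1.5]{Ver} applies to any seminorm bounded by the Euclidean norm, and yields
\[
\Ex\max_{v\in T_s}|h_U(Gv)-\Ex h_U(g)|\le C\,\Ex\max_{v\in T_s}|\inner{g'}v|\le Cw.
\]
The maximum on the left is $1$-Lipschitz in $G$, so by~\eqref{eq:conc} we may assume that it is at most $Cw$. Then~\eqref{eq:seedgone} gives $\lambda_s(M+G)\ge d_\gamma(M,2\sqrt s)/2-Cw$. Averaging this with~\eqref{eq:low2} proves (iii).

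\emph{Part (iv).} Let $A:=M+G$ and $s_0:=s+H(s)/\log(en/m)$. Write $s'=C_3s_0$, with $C_3$ to be chosen. If $s'\ge n$, then $T_{s'}$ is the whole sphere and the claim follows from $m<n$. So assume that $s'<n$.

Let $I$ index the $\lceil n/2\rceil$ smallest entries of $v_0$ in absolute value. This set is deterministic, and $|(v_0)_j|\le2\sqrt s/n$ for $j\in I$. By~\eqref{eq:shift} and the Gaussian lower tail bound, Lemma~\ref{lem:hull} applies to the columns of $A$ indexed by $I$ and the ball $c\sqrt{\log(en/m)}B_2^m$. Assume that its conclusion holds, along with~\eqref{eq:witness}.

Since $\|Av\|_2\le Cw$, there is $z'\in\R^I$ with $Az'=-Av$ and $\|v\|_1+\|z'\|_1\le C_2\sqrt{s_0}$, where $C_2$ does not depend on $C_3$. If $C_3\ge8C_2$, then
\[
\|v+z'\|_2\ge\inner{v+z'}{v_0}\ge\frac34-\frac{2C_2s_0}n\ge\frac12.
\]
If also $C_3\ge4C_2^2$, then the normalisation of $v+z'$ lies in $T_{s'}\cap\ker A$.\qed

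\subsection{Proof of Proposition~\ref{prop:sharp}}
Let $S:=[s]$. Let the first $s$ columns of $M$ be zero, and let its other entries be independent, uniform on $\{\pm L\}$, and independent of $R$. Every outcome has the required norms. By Fubini's theorem, it suffices to prove the probability bound for this random seed.

Montgomery-Smith~\cite{Mon} proved that, for absolute constants $c_5,C_5>0$, all $u\in\R^m$, and all $a>0$,
\[
\Pr\big\{\inner u\xi\ge c_5\,h_{B_\infty^m\cap aB_2^m}(u)\big\}\ge c_5e^{-C_5a^2}.
\]
Choose $a$ by $C_5a^2=\frac14\log(en/m)$. Since $n\ge Cm$, the right hand side is at least $\sqrt{m/(n-s)}$. Condition on $R$. By~\eqref{eq:shift} and Lemma~\ref{lem:hull}, with probability at least $1-e^{-m}$, the absolute convex hull of the last $n-s$ columns of $A:=M+R$ contains
\[
K:=c_5L\,(B_\infty^m\cap aB_2^m).
\]

The vector $y:=A\ind_S/s=R\ind_S/s$ has $\|y\|_\infty\le1$ and $\Ex\|y\|_2\le\sqrt{m/s}$. By~\eqref{eq:conc}, $\|y\|_2\le2\sqrt{m/s}$ with probability at least $1-2e^{-cm}$. In that case, the hypotheses on $L$ and $m$ give $2y\in K$. So there is $z\in\R^{\bar S}$ with $Az=A\ind_S$ and $\|z\|_1\le s/2$. The kernel vector $\ind_S-z$ violates $\mathrm{NSP}(s)$.\qed

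\section{Concluding remarks and further research}

Theorem~\ref{thm:main} shows that a seed can obstruct admissible noise only if combinations of its columns with small $\ell_1$-norm approximate a random sign vector. Theorem~\ref{thm:converse} shows that, for a seed that is not already good, the ability to approximate Gaussian vectors is a real obstruction. Three questions remain.

First, for sub-gaussian noise that is not Gaussian, the lower bound in Theorem~\ref{thm:converse} involves $d$ and the upper bound involves $d_\gamma$. By~\eqref{eq:compare}, passing between them costs a factor $O(\sqrt{\log(em/k)})$, in value and in scale, when $d_\gamma^2=k$. We do not know the exact functional for a given non-Gaussian law when $k=o(m)$.

Second, our converse does not cover heavy-tailed noise, for which Lemma~\ref{lem:dom} is unavailable.

Third, the proof of Proposition~\ref{prop:head} uses the independence of the entries within each row. It would be interesting to extend Theorem~\ref{thm:main} to noise with independent rows only, as is done for constant seeds in~\cite{SJC}.

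\appendix

\section{Comparison of distributions}\label{app:dist}

Both arguments in this appendix are standard.

\begin{proof}[Proof of~\eqref{eq:compare}]
Let $\hat g$ be obtained by clipping each coordinate of $g$ to $[-b,b]$. Conditioning on the absolute values and using contraction gives $\Ex\dist(\hat g,btMB_1^n)\le b\,d(M,t)$. Moreover, $\Ex\|g-\hat g\|_2^2=m\,\Ex(|g_1|-b)_+^2\le me^{-b^2/2}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $X$ be an entry of $R$ and let $X'$ be an independent copy. Let $\gamma\sim N(0,1)$, and let $\eps$ be an independent uniform sign. The sub-gaussian tail bound shows that $|X-X'|$ is stochastically dominated by $b(1+|\gamma|)$ for some $b=b(\kappa)\ge1$. For convex $\varphi$, Jensen's inequality and contraction give
\[
\Ex\varphi(X)\le\Ex\varphi(\eps|X-X'|)\le\Ex\varphi(b\eps+b\eps|\gamma|)\le\tfrac12\Ex\varphi(2b\eps)+\tfrac12\Ex\varphi(2b\gamma)\le\Ex\varphi(3b\gamma).
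\]
The last step uses $3\,\Ex|\gamma|\ge2$. Put $C_0:=3b$. For $x>0$, apply this inequality one entry at a time to the convex function $e^{xF}$. Gaussian concentration~\cite[Theorem~5.5]{BLM} then yields
\[
\Ex e^{xF(R)}\le\Ex e^{xF(C_0G)}\le\exp\big(x\,\Ex F(C_0G)+2C_0^2x^2\big).
\]
The lemma follows from Markov's inequality with $x=z/(4C_0^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hull}}

We count potential vertices, in the manner of Clarkson~\cite{Cla}. Let $K^\circ:=\{u:h_K(u)\le1\}$, and choose $b$ so that $K^\circ$ lies in the interior of $bB_\infty^m$. Put
\[
P:=\{u:|\inner u{X_j}|\le1\text{ for all }j\in[N]\}.
\]
The polytope $P\cap bB_\infty^m$ is defined by $2N+2m$ inequalities. Each of its vertices is the unique solution of $m$ of them, taken as equalities.

Fix a choice of $m$ inequalities, and condition on the vectors $X_j$ that appear in them. Suppose that the corresponding equations have a unique solution $u$, and that $h_K(u)>1$. Each of the at least $N-m$ remaining vectors independently excludes $u$ from $P$ with probability at least $\sqrt{m/N}$. So the probability that some vertex lies outside $K^\circ$ is at most
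\[
\binom{2N+2m}m\Big(1-\sqrt{m/N}\Big)^{N-m}\le\exp\Big(m\log\frac{4eN}m-\frac{\sqrt{mN}}2\Big)\le e^{-m},
\]
provided that $N/m$ is large enough.

Outside this event, $P\cap bB_\infty^m\subseteq K^\circ$. Thus $P$ is a convex set that contains the origin and misses the boundary of the cube, and so $P\subseteq K^\circ$. Taking polars gives $K\subseteq\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}$.\qed

\end{document}
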